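\documentclass[runningheads]{llncs}
\usepackage{amsfonts,amsmath,bm,hyperref,tikz}
\newtheorem{observation}{Observation}
\title{An Asymptotic Lower Bound of 17/16 on the Price of Stability of the Dynamic Network Creation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Stability of Dynamic Network Creation}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
In the dynamic network creation game, each of $n$ players buys time-labelled edges at a price of $\alpha$ apiece.
A player also pays the sum of its distances to the others, counted in edges along paths with strictly increasing labels.
Bui-Xuan et al.\ proved that the price of stability is $1$ for $\alpha\leq4$ and at most $\frac{\alpha}{4}+\frac12$ otherwise.
We prove a limit on how far this bound can be lowered: for $\alpha>2$, every Nash equilibrium costs at least $\frac14\min(\alpha,n)^2-O(n^{9/5})$ more than the social optimum.
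For $2<\alpha\leq n-3$ we give matching equilibria, so that the price of stability is $1+\frac{\alpha^2}{8n(n+\alpha)}+O(n^{-1/5})$.
At $\alpha=n-3$ it tends to $\frac{17}{16}$.
For large $n$ and $2<\alpha\leq n/3$ we find its exact value.
For $\alpha>n-3$ we determine its excess over $1$ up to a factor $2+o(1)$.
In particular, for large $n$, some social optimum is a Nash equilibrium if and only if $\alpha\leq4$.
\end{abstract}

\section{Introduction}
When the links of a network are switched on only at chosen times, its participants have to agree on a timetable.
A planner can propose one, but the proposal lasts only if nobody gains by cancelling, redirecting or rescheduling the links it pays for.
There is a conflict here.
A participant sends its own messages best over links that are active early, whereas it can relay the messages of others only over links that are active later.
We ask how much efficiency this conflict destroys when the planner makes the best stable proposal.

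The \emph{network creation game} (NCG) of Fabrikant et al.~\cite{FLMPS03} is the static model behind this question.
Each player buys incident edges at price $\alpha$ and pays the sum of its distances to all the others.
The \emph{price of stability} (PoS), studied for network design by Anshelevich et al.~\cite{ADKTWR08}, compares the cheapest Nash equilibrium with the social optimum.
In the NCG it equals $1$ for all $\alpha\geq2$, because the star is then both optimal and stable~\cite{FLMPS03}.

Bil\`o et al.\ brought network creation to temporal graphs~\cite{BCFGKLS23,BCFGKLS24}.
Their players buy edges whose labels are fixed by a host graph, and care about reachability but not about distance.
Gawendowicz et al.\ let the players choose the labels~\cite{GKMS26}.
For strict paths and positive labels of uniform cost, they showed that the PoS of this reachability game is again $1$.

Bui-Xuan et al.\ combined freely chosen labels with the distance cost of the NCG, obtaining the \emph{dynamic network creation game}~\cite{BNSTY26}.
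They showed that a labelling of the biclique $K_{2,n-2}$ is optimal for $\alpha\geq2$.
They also proved that the PoS is $1$ for $\alpha\leq4$, is at most $\frac\alpha4+\frac12$ otherwise, and tends to $1$ when $\alpha$ grows much faster than $n^2$.
To our knowledge no lower bound above $1$ has been published.
These results are thus compatible with stability being free of charge, as it is in the two games above.

In this paper, we show that stability costs a constant fraction of the optimum when $\alpha$ is proportional to $n$.
Our main result is that, for $\alpha>2$, every Nash equilibrium exceeds the optimum by at least $\frac14\min(\alpha,n)^2-O(n^{9/5})$.
The constant $\frac14$ is best possible for $\alpha\leq n-3$, and the PoS tends to $\frac{17}{16}$ at the end of this range.
For large $n$ and $2<\alpha\leq n/3$, we remove the error term: the cheapest equilibrium exceeds the optimum by exactly $k(k-1)$, where $k=\lceil\alpha/2\rceil-1$.
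For $\alpha>n-3$, our lower and upper bounds on the excess remain a factor $2+o(1)$ apart.

Unlike an upper bound on the PoS, a lower bound has to cover all equilibria, whatever their shape.
We first show that every cheap network has two hubs.
A player will pay for edges to both hubs only if many vertices are badly served by one hub alone, and such vertices are also far from each other.
Further edges can shorten these distances, and we show that they cost essentially as much as they save.
We start from the expression of the social cost used in~\cite{FLMPS03,BNSTY26} and, like~\cite{BNSTY26,GKMS26}, we rely on the gossip theorem~\cite{BS72,B81}.
Our two families of equilibria adapt the biclique of~\cite[Theorem~1]{BNSTY26} and the construction of~\cite[Theorem~7]{GKMS26}.

\section{Dynamic network creation game}
\label{sec:definition}
We consider only the out-reachability game of~\cite{BNSTY26} with strict temporal shortest distance.
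Unless stated otherwise, $n\geq4$ and $\alpha>2$.
The constants hidden by $O(\cdot)$ are absolute, and $x_+=\max(x,0)$.

Let $V$ be a set of $n$ players.
A \emph{strategy} of $v\in V$ is a finite set $\bm s(v)\subseteq V\times\{1,2,\dots\}$.
Each \emph{purchase} $(u,t)\in\bm s(v)$ creates the undirected edge $uv$ with \emph{time label} $t$.
All purchases together form the \emph{communication temporal graph} $\mathcal G$ of the profile $\bm s$.
A \emph{temporal path} is a path along which the labels strictly increase.
The distance $d(u,v)$ is the least number of edges of a temporal path from $u$ to $v$, and is infinite if there is none.
A walk with strictly increasing labels contains a temporal path with the same ends.

Player $v$ pays $\alpha|\bm s(v)|$ plus its \emph{communication cost} $\sum_{w}d(v,w)$.
The \emph{social cost} is the total paid by all players.
A profile is a \emph{Nash equilibrium} if no player can pay strictly less by changing only its own strategy.
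We write $PoS(\alpha,n)$ for the least social cost of a Nash equilibrium divided by the optimal social cost.
By~\cite[Theorem~1]{BNSTY26}, the optimal social cost is
\begin{equation}\label{eq:opt}
c^*=2n(n-1)+(\alpha-2)(2n-4)=2n(n+\alpha)\bigl(1+O(1/n)\bigr).
\end{equation}

We call $\mathcal G$ a \emph{network} if it has no loop, all its distances are finite, and each edge $uv$ has a single label $\lambda(uv)$.
The graph of a Nash equilibrium is a network in which every edge is bought exactly once~\cite[Section~2]{BNSTY26}.
Indeed, a player can always make its cost finite, and a purchase is useless to its buyer if it is a loop or if another purchase provides the same edge no later.

Consider a network with $m$ edges, and let $e=m-(2n-4)$.
The \emph{surplus} of an unordered pair of distinct vertices $u,v$ is $0$ if they are adjacent, and $d(u,v)+d(v,u)-4$ otherwise.
It is never negative.
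Let $X$ be the sum of all surpluses.
When every edge is bought once, the social cost is $2n(n-1)+(\alpha-2)m+X$.
It therefore exceeds $c^*$ by
\begin{equation}\label{eq:gap}
\Delta=(\alpha-2)e+X.
\end{equation}

A path $u,w,v$ in a network is temporal in at most one direction.
This gives the following fact, which we use throughout.

\begin{observation}\label{obs:middle}
Let $u,v$ be non-adjacent vertices of a network.
If at most one vertex is the middle of a two-edge temporal path between them, in either direction, then their surplus is at least $1$.
If no vertex is, then their surplus is at least $2$.
\end{observation}

The gossip theorem~\cite{BS72,B81} concerns $N$ people who each know a different secret, and calls in which two people exchange all they know.
It states that at least $2N-4$ successive calls are needed before everybody knows every secret.
Repeated calls are allowed, and the bound is trivial for $N\leq3$.

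\begin{observation}\label{obs:gossip}
In a network, $e\geq0$, and every set $S$ of vertices spans at most $2|S|+e$ edges.
\end{observation}
\begin{proof}
Read the edges as calls, ordered by label with ties broken arbitrarily.
Everybody learns every secret, so $m\geq2n-4$.
Now merge a nonempty set $S$ into one person and omit the $m_S$ calls inside $S$.
Everybody still learns every secret.
Hence $m-m_S\geq2(n-|S|+1)-4$, that is, $m_S\leq2|S|+e-2$.
\qed
\end{proof}

\section{Unavoidable cost of stability}
\label{sec:lower}
This section and the next establish the following results, which are pictured in Figure~\ref{fig:PoS}:
\begin{itemize}
\item if $2<\alpha\leq n-3$, then $PoS(\alpha,n)=1+\frac{\alpha^2}{8n(n+\alpha)}+O(n^{-1/5})$,
\item if $2<\alpha\leq n/3$ and $n$ is large enough, then $PoS(\alpha,n)=1+\frac{k(k-1)}{c^*}$ with $k=\lceil\alpha/2\rceil-1$,
\item if $\alpha>n-3$ and $n\to+\infty$, then $\frac{(1-o(1))n}{8(n+\alpha)}\leq PoS(\alpha,n)-1\leq\frac{(1+o(1))n}{4(n+\alpha)}$.
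\end{itemize}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=2.6cm,y=0.2cm,>=stealth]
\fill[gray!25] plot[domain=1:3] (\x,{25/(1+\x)}) -- plot[domain=3:1] (\x,{12.5/(1+\x)}) -- cycle;
\draw[->,thick] (0,0) -- (3.2,0) node[right] {$\alpha/n$};
\draw[->,thick] (0,0) -- (0,15) node[above] {$PoS$};
\draw[very thick] plot[domain=0:1] (\x,{12.5*\x*\x/(1+\x)});
\draw[dashed] plot[domain=1:3] (\x,{12.5/(1+\x)});
\draw[dashed] plot[domain=1:3] (\x,{25/(1+\x)});
\draw[dotted] (0,6.25) node[left] {$17/16$} -- (1,6.25);
\draw[dotted] (0,12.5) node[left] {$9/8$} -- (1,12.5) -- (1,0);
\node[left] at (0,0) {$1$};
\foreach \t in {0,1,2,3} {\node[below] at (\t,0) {$\t$};}
\end{tikzpicture}
\caption{The price of stability as $n\to+\infty$ with $\alpha/n$ fixed.
For $\alpha/n<1$ it converges to the solid curve.
For $\alpha/n\geq1$ its limit points lie in the grey band.}
\label{fig:PoS}
\end{figure}

\begin{theorem}\label{thm:lower}
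There is a constant $C$ such that, for all $n\geq4$ and $\alpha>2$, every Nash equilibrium of the out-reachability game with strict temporal shortest distance has social cost at least
\[
c^*+\tfrac14\min(\alpha,n)^2-Cn^{9/5}.
\]
\end{theorem}

The proof uses three lemmas, which describe a network relative to two distinct vertices $a$ and $b$.
Let $G'$ be the static graph obtained by deleting $a$ and $b$ and forgetting the labels.
For $i\in\{1,2\}$, let $Z_i$ be the set of vertices of $G'$ that are non-adjacent to at least $i$ of the vertices $a,b$.
Put
\[
z=|Z_1|+|Z_2|\qquad\text{and}\qquad y=e+z.
\]
Exactly $2(n-2)-z$ edges join $\{a,b\}$ to $G'$.
Hence \emph{$G'$ has at most $y$ edges}.
A vertex is \emph{plain} if its neighbours are exactly $a$ and $b$.
Let $P$ be the number of plain vertices.

Let $\rho(w)$ be the least number of edges of a temporal path from $a$ to $w$ that does not use label $1$, or $+\infty$ if there is none.
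For $i\in\{1,2\}$, let
\[
W_i=\{w\in V\setminus\{a,b\}:\rho(w)>i\}.
\]
Thus $W_2\subseteq W_1$.
Label $1$ can occur only on the first edge of a temporal path.
Hence \emph{a temporal path that ends in $W_i$ and has $a$ as an internal vertex has at least $i+2$ edges}.

The first lemma is the only one that involves the incentives of the players.

\begin{lemma}\label{lem:dichotomy}
In a Nash equilibrium, for any distinct vertices $a$ and $b$, one of the following holds:
\begin{itemize}
\item[(i)] at least $\frac14P^2-4P$ pairs of plain vertices have positive surplus;
\item[(ii)] possibly after exchanging $a$ and $b$, we have $|W_1|+|W_2|\geq\alpha-2$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose first that at most three plain vertices $v$ satisfy $1<\lambda(va)<\lambda(vb)$, and at most three satisfy $1<\lambda(vb)<\lambda(va)$.
At most one plain vertex has the same label on both its edges: if two did, with labels $t\leq t'$, the second could not reach the first.
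So all but at most seven plain vertices have an edge with label $1$.
Split these vertices into two groups, having label $1$ towards $a$ and towards $b$ respectively.
Two vertices of the same group have positive surplus by Observation~\ref{obs:middle}.
For $P\geq7$, convexity gives at least $\frac14(P-7)(P-9)\geq\frac14P^2-4P$ such pairs.
For $P<7$, statement (i) is trivial.

Otherwise, up to exchanging $a$ and $b$, there is a set $T$ of four plain vertices $v$ with $1<\lambda(va)<\lambda(vb)$.

We claim that $a$ buys at most one edge to $T$.
If it buys edges to $v,v'\in T$, let it replace both purchases by $(b,1)$.
It then reaches $v$ and $v'$ in two steps through $b$.
Any other path from $a$ that used a removed edge went on to $b$, and is shortened by the new edge.
So $a$ saves at least $\alpha-2>0$, a contradiction.
The same argument applies to $b$.

Hence two vertices $u,u'\in T$ buy both their edges.
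Name them so that $\lambda(u'b)\leq\lambda(ub)$.
Let $u$ switch to the strategy $\{(a,1)\}$, and let $d'$ be the new distance.
For every $w\neq u$ we have
\[
d'(u,w)\leq\rho(w)+1\leq d(u,w)+2.
\]
For the first inequality, take a path defining $\rho(w)$.
If it visits $u$, it begins with $a,u,b$, and we replace this beginning by $a,u',b$.
The resulting walk avoids $u$ and label $1$, so it can follow the new edge $ua$.
For the second inequality, take a shortest temporal path from $u$ to $w$ in the original network.
If it starts with $ua$, delete that edge.
If it starts with $ub$, put $au$ in front of it.
Either way we get a walk from $a$ with increasing labels greater than $1$.

The distance from $u$ to $a$ is unchanged, and the distance to $b$ grows by at most $2$.
Any other $w\neq u$ has $d(u,w)\geq2$, so its distance grows by at most $\min(2,\rho(w)-1)$.
This is the number of sets among $W_1,W_2$ that contain $w$.
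The deviation saves one purchase and is not profitable, so $\alpha\leq2+|W_1|+|W_2|$.
\qed
\end{proof}

The second lemma shows that the vertices of $W_1$ and $W_2$ are far from each other unless edges of $G'$ help them.
An edge $uv$ of $G'$ \emph{marks} $u$ if both $u$ and $v$ are adjacent to $b$ and $\lambda(vb)$ lies strictly between $\lambda(uv)$ and $\lambda(ub)$.
Among three numbers, at most one lies strictly between the other two.
Hence \emph{each edge marks at most one of its ends}.

\begin{lemma}\label{lem:far}
In a network, let $u,v$ be distinct vertices of $G'$ that are not joined in $G'$ by a path with at most three edges.
If $u,v\in W_1$, then their surplus is at least $1$.
If $u,v\in W_2$ and neither is marked, then their surplus is at least $2$.
\end{lemma}
\begin{proof}
If $u,v\in W_1$, only $b$ can be the middle of a two-edge temporal path between them, and Observation~\ref{obs:middle} applies.

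Let $u,v\in W_2$ be unmarked.
A temporal path between them with at most three edges avoids $a$, and so it passes through $b$.
If $u$ or $v$ is not adjacent to $b$, Observation~\ref{obs:middle} gives a surplus of at least $2$.
Otherwise, assume $\lambda(vb)\leq\lambda(ub)$.
There are three possible forms for such a path from $u$ to $v$.
\begin{itemize}
\item The path $u,b,v$ is not temporal.
\item If $u,w,b,v$ is temporal, then $\lambda(uw)<\lambda(wb)<\lambda(vb)\leq\lambda(ub)$, so $uw$ marks $u$.
\item If $u,b,w,v$ is temporal, then $\lambda(vb)\leq\lambda(ub)<\lambda(wb)<\lambda(vw)$, so $vw$ marks $v$.
\end{itemize}
Hence $d(u,v)\geq4$, while $d(v,u)\geq2$.
\qed
\end{proof}

The third lemma finds $a$ and $b$.
Call a vertex \emph{heavy} if its degree exceeds $n^{2/5}$, and \emph{light} otherwise.
Let $H$ be the set of heavy vertices.
A pair of vertices is \emph{exceptional} if it contains a heavy vertex, or if it is joined by a path with at most three edges, temporal or not, all of whose vertices are light.
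The other pairs are \emph{ordinary}.
The vertices of an ordinary pair are non-adjacent, and all their common neighbours are heavy.
If $m\leq3n$, then $|H|\leq6n^{3/5}$, and the number of exceptional pairs is at most $n|H|+3mn^{4/5}=O(n^{9/5})$.

\begin{lemma}\label{lem:hubs}
There is a constant $C_0$ such that every network with $ne+X\leq\frac14n^2-C_0n^{9/5}$ has $m\leq3n$ and has two heavy vertices $a,b$ with the following properties.
Let $K$ be the set of light vertices whose heavy neighbours are exactly $a$ and $b$.
Then:
\begin{itemize}
\item[(a)] $|K|\geq n/2$ and $|K|\geq n-|Z_1|-e-3|H|$;
\item[(b)] $P\geq n-2y-3|H|$;
\item[(c)] for $i\in\{1,2\}$, every ordinary pair with one vertex in $K$ and one in $Z_i$ has surplus at least $i$.
\end{itemize}
\end{lemma}
\begin{proof}
The hypothesis gives $e\leq n/4$, so $m\leq3n$.
Let $Q$ be the set of light vertices with at least three heavy neighbours.
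Group the light vertices with exactly two heavy neighbours according to these two neighbours.
Let $K$ be a largest group, or the empty set if there is none, and let $m_K$ be the number of edges inside $K$.
The set $H\cup K\cup Q$ spans at least $2|K|+3|Q|+m_K$ edges, so Observation~\ref{obs:gossip} gives
\begin{equation}\label{eq:Q}
|Q|+m_K\leq e+2|H|.
\end{equation}

Suppose that $|K|<n/2$, and let $r=|H|+|Q|\leq e+3|H|$.
Each of the $n-r$ light vertices outside $Q$ shares two heavy neighbours with at most $|K|$ of the others.
By Observation~\ref{obs:middle}, every ordinary pair that does not share two heavy neighbours has positive surplus.
Hence
\[
X\geq\tfrac12(n-r)\bigl(\tfrac n2-r-1\bigr)-O(n^{9/5})\geq\tfrac14n^2-ne-O(n^{9/5}).
\]
This contradicts the hypothesis if $C_0$ is large enough.
So $|K|\geq n/2$.
Let $a,b$ be the two heavy neighbours of the vertices of $K$.

Every vertex outside $K$ belongs to $H\cup Z_1\cup Q$.
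With~\eqref{eq:Q}, this gives
\[
|K|-m_K\geq n-|Z_1|-e-3|H|,
\]
which proves (a).
A vertex of $K$ is plain unless it is an end of an edge of $G'$, and these edges have at most $y+m_K$ ends in $K$.
So $P\geq|K|-m_K-y$, which proves (b) because $|Z_1|+e\leq y$.
Finally, a pair as in (c) has at most $2-i$ common neighbours, and Observation~\ref{obs:middle} applies.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $\beta=\min(\alpha,n)$.
We may assume that $\alpha>4$ and $\Delta<\beta^2/4$, since otherwise the bound holds with $C=4$.
Then $\alpha-2\geq\beta/2$, so~\eqref{eq:gap} gives $e\leq n/2$ and $\Delta\geq\beta e+X-n$.
It suffices to prove that
\begin{equation}\label{eq:goal}
\beta e+X\geq\tfrac14\beta^2-O(n^{9/5}).
\end{equation}
If the hypothesis of Lemma~\ref{lem:hubs} fails, then~\eqref{eq:goal} follows from $\beta e+X\geq\frac\beta n(ne+X)$.
Otherwise, take $a$, $b$ and $K$ from that lemma.
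We claim that
\begin{equation}\label{eq:main}
X\geq z|K|+\tfrac14(\beta-2y)_+^2-O(n^{9/5}).
\end{equation}

Let $X_i$ be the number of pairs with surplus at least $i$, so that $X\geq X_1+X_2$.
By Lemma~\ref{lem:hubs}(c), the pairs between $K$ and $Z_i$ contribute $|K||Z_i|-O(n^{9/5})$ to $X_i$.
This accounts for the term $z|K|$.
To obtain the next term, we count in $X_i$ only pairs disjoint from $Z_i$, so that nothing is counted twice.
We follow the two cases of Lemma~\ref{lem:dichotomy}.
\begin{itemize}
\item \textit{Case (i).}
Plain vertices are not in $Z_1$, and their pairs contribute at least $\frac14P^2-4P$ to $X_1$.
Lemma~\ref{lem:hubs}(b) gives $P\geq(\beta-2y)_+-3|H|$, and~\eqref{eq:main} follows.

\item \textit{Case (ii).}
Lemma~\ref{lem:hubs} is symmetric in $a$ and $b$, so we may assume $|W_1|+|W_2|\geq\beta-2$.
Let $U_1=W_1\cap K$.
By Lemma~\ref{lem:hubs}(a),
\[
|U_1|\geq|W_1|-|Z_1|-e-3|H|.
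\]
Let $U_2$ be the set of light vertices of $W_2\setminus Z_2$ that are unmarked and have no heavy neighbour in $G'$.
Each edge of $G'$ disqualifies at most one light vertex: if it has a heavy end then it has at most one light end, and otherwise it can disqualify only the end that it marks.
Hence
\[
|U_2|\geq|W_2|-|Z_2|-y-|H|.
\]
Adding up gives $|U_1|+|U_2|\geq\beta-2y-4|H|-2$.

The set $U_i$ is disjoint from $Z_i$, and its vertices have no heavy neighbour in $G'$.
So a path of $G'$ with at most three edges and both ends in $U_i$ has only light vertices.
By Lemma~\ref{lem:far}, every ordinary pair inside $U_i$ therefore has surplus at least $i$.
Now~\eqref{eq:main} follows from
\[
\binom{|U_1|}2+\binom{|U_2|}2\geq\tfrac14\bigl(|U_1|+|U_2|\bigr)^2-n.
\]
\end{itemize}

It remains to deduce~\eqref{eq:goal} from~\eqref{eq:main}.
If $y\geq\beta/2$, we use $|K|\geq n/2\geq\beta/2$ and get $\beta e+z|K|\geq\beta y/2\geq\beta^2/4$.
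If $y<\beta/2$, we use $|K|\geq\beta-y-3|H|$.
Up to an error $O(n^{9/5})$, the quantity $\beta e+X$ is then at least
\[
\beta e+z(\beta-y)+\tfrac14(\beta-2y)^2=\tfrac14\beta^2+ye\geq\tfrac14\beta^2,
\]
where the equality uses $y=e+z$.
\qed
\end{proof}

\subsection{Exact bound for small $\alpha$}
Theorem~\ref{thm:lower} is informative only when $\alpha$ is at least of order $n^{9/10}$.
For $\alpha\leq n/3$ and large $n$, we can do without its error term.

\begin{theorem}\label{thm:exact}
There is a constant $n_0$ such that, for $n\geq n_0$ and $2<\alpha\leq n/3$, every Nash equilibrium has social cost at least $c^*+k(k-1)$, where $k=\lceil\alpha/2\rceil-1$.
\end{theorem}
\begin{proof}
Suppose that $\Delta<k(k-1)$, so that $k\geq2$.
Since $2k<\alpha$, we have $k<n/6$ and $\alpha-2>2(k-1)$.
By~\eqref{eq:gap}, $e<n/12$ and $X<n^2/36$.
Hence Lemma~\ref{lem:hubs} applies when $n$ is large.
Its parts (a) and (c) give $zn/2\leq X+O(n^{9/5})$, so $z\leq n/18+o(n)$.
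Part (b) then gives
\[
P\geq\tfrac{13}{18}n-o(n)\geq4k.
\]
Case (i) of Lemma~\ref{lem:dichotomy} would contradict $X<n^2/36$.
So we may assume $|W_1|+|W_2|\geq\alpha-2>2k-2$, that is, $|W_1|+|W_2|\geq2k-1$.

Suppose first that $y=0$.
The underlying graph is then $K_{2,n-2}$, with $\{a,b\}$ as one side.
By parity, no $w\notin\{a,b\}$ has $\rho(w)=2$.
So $W_1=W_2$, and this set has at least $k$ vertices.
Since $G'$ has no edge, Lemma~\ref{lem:far} gives $X\geq2\binom k2$, a contradiction.

Suppose now that $y\geq1$.
Discarding vertices first from $W_2$ and then from $W_1$, we obtain sets $W_i'\subseteq W_i$ with $W_2'\subseteq W_1'$ and $|W_1'|+|W_2'|=2k-1$.
Write $|W_1'|=k+j$ and $|W_2'|=k-1-j$, where $j\geq0$.

At least $2(k-1)$ plain vertices lie outside $W_1'$.
By Observation~\ref{obs:middle}, each of them has surplus at least $i$ with every vertex of $Z_i$.
If $X'$ denotes the total surplus of the pairs inside $W_1'$, we get
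\begin{equation}\label{eq:exact}
\Delta\geq2(k-1)e+2(k-1)z+X'=2(k-1)y+X'.
\end{equation}
In particular $y<k/2$, so $k-1-y\geq0$.

A connected component of $G'$ with $\ell$ edges has at most $\ell+1$ vertices.
Hence at most $\binom{y+1}2$ pairs lie within a component.
By Lemma~\ref{lem:far}, all other pairs inside $W_1'$ have surplus at least $1$.

Next, form a set $U$ by choosing one unmarked vertex of $W_2'$ in each component that contains one.
A component with $\ell$ edges has at most $\ell$ marked vertices.
So it contains at most $\ell$ vertices of $W_2'\setminus U$, whether or not a vertex was chosen in it.
Thus $|U|\geq k-1-y-j$.
By Lemma~\ref{lem:far}, all pairs inside $U$ have surplus at least $2$.
Therefore
\[
\begin{aligned}
X'&\geq\binom{k+j}2-\binom{y+1}2+\binom{(k-1-y-j)_+}2\\
&\geq\binom k2-\binom{y+1}2+\binom{k-1-y}2=k(k-1)-(k-1)(y+1).
\end{aligned}
\]
The second inequality holds because raising $j$ by one increases the first term by at least $k$ and decreases the last by at most $k$.
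With~\eqref{eq:exact}, we obtain $\Delta\geq k(k-1)+(k-1)(y-1)\geq k(k-1)$, a contradiction.
\qed
\end{proof}

\section{Cheap Nash equilibria}
\label{sec:upper}
We now show how close these lower bounds are to the truth.
Let $x(v)=\sum_w(d(v,w)-2)_+$.

\begin{observation}\label{obs:deviation}
Consider a profile forming a network in which every edge is bought once.
\begin{itemize}
\item If a player has a profitable deviation, then it has one using only label $1$.
\item If $x(v)\leq\alpha-1$, no deviation of $v$ with more purchases is profitable.
\item If $x(v)=0$, every profitable deviation of $v$ has fewer purchases.
\end{itemize}
\end{observation}
\begin{proof}
A path from $v$ uses an edge at $v$ only as its first edge, so lowering the labels bought by $v$ to $1$ cannot hurt $v$.
The communication cost of $v$ is $2(n-1)-\deg(v)+x(v)$.
A deviation with $j\geq0$ more purchases gives $v$ at most $j$ more neighbours.
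It thus changes the cost of $v$ by at least $j(\alpha-1)-x(v)$.
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n\geq6$ and $\alpha>2$.
There is a Nash equilibrium whose social cost is:
\begin{itemize}
\item exactly $c^*+k(k-1)$ with $k=\lceil\alpha/2\rceil-1$, if $\alpha\leq n-3$;
\item at most $c^*+\frac12n^2$, if $\alpha>n-3$.
\end{itemize}
\end{theorem}
\begin{proof}
Both profiles have underlying graph $K_{2,n-2}$ with $\{a,b\}$ as one side, so $e=0$ and $\Delta=X$.
By Observation~\ref{obs:deviation}, we consider only deviations with label $1$.

\smallskip
\noindent\textit{The case $\alpha\leq n-3$.}
We have $2k<\alpha\leq2k+2$.
Let $r=n-3-k$, so that $r>k\geq1$.
The players are $a,b,q,p_1,\dots,p_k,u_1,\dots,u_r$, with strategies
\[
\begin{gathered}
\bm s(u_i)=\{(a,i+1),(b,2n-i)\},\qquad\bm s(p_j)=\{(a,1)\},\qquad\bm s(q)=\{(b,1)\},\\
\bm s(a)=\{(q,2n)\},\qquad\bm s(b)=\{(p_j,2n+j):1\leq j\leq k\}.
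\end{gathered}
\]
We list the temporal paths with two edges that we need.
Through $a$, player $u_i$ reaches $q$ and every $u_\ell$ with $\ell>i$, and $p_j$ reaches $q$ and every $u_\ell$.
Through $b$, player $u_i$ reaches every $p_\ell$ and every $u_\ell$ with $\ell<i$, player $p_j$ reaches every $p_\ell$ with $\ell>j$, and $q$ reaches every $u_\ell$ and $p_\ell$.
The paths $a,u_1,b$ and $b,q,a$ are also temporal.

The only remaining distances between non-adjacent vertices are $d(p_j,p_\ell)$ for $\ell<j$.
They are even and larger than $2$, and the path $p_j,a,u_1,b,p_\ell$ shows that they equal $4$.
Hence $X=k(k-1)$.
Moreover $x(p_j)=2(j-1)\leq\alpha-1$, and $x(v)=0$ for all other players.
Observation~\ref{obs:deviation} leaves the following deviations.
\begin{itemize}
\item \textit{Player $a$, $b$ or $q$ makes fewer purchases.}
Since $qb$ has label $1$, player $a$ can reach $q$ only by buying an edge to it.
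Likewise, $b$ must buy an edge to every $p_j$.
Without a purchase, $q$ reaches only $a$.

\item \textit{Player $u_i$ makes at most one purchase.}
With no purchase, or with an edge to $b$ or to some $p_j$, it cannot reach $a$.
With an edge to $q$, it cannot reach $b$.
With an edge to $a$, its distances to $b,p_1,\dots,p_k$ each grow by $2$ and no distance decreases, a loss of at least $2k+2\geq\alpha$.
With an edge to another $u_\ell$, its communication cost goes from $2n-4$ to at least $1+4+3(n-4)$, a loss of at least $n-3\geq\alpha$.

\item \textit{Player $p_j$ makes at most one purchase, other than $(a,1)$.}
With no purchase, or with an edge to $b$, to $q$ or to another $p_\ell$, it cannot reach both $a$ and $u_1$.
With an edge to $u_i$, it gains $1$ on $u_i$ and at most $1$ on each of $p_1,\dots,p_{j-1}$.
It loses at least $1$ on $a$, on $q$ and on each of the other $r-1$ players $u_\ell$.
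The net loss is at least $r+1-j>0$.
\end{itemize}

\noindent\textit{The case $\alpha>n-3$.}
We use the graph of~\cite[Theorem~7]{GKMS26}, with its early labels lowered to $1$.
Write $n-4=g+h$ with $|g-h|\leq1$.
The players are $a,b,u,u',p_1,\dots,p_g,q_1,\dots,q_h$, with strategies
\[
\begin{gathered}
\bm s(a)=\{(u,2)\}\cup\{(q_j,j+3):1\leq j\leq h\},\\
\bm s(b)=\{(u',2)\}\cup\{(p_j,j+3):1\leq j\leq g\},\\
\bm s(u)=\{(b,3)\},\quad\bm s(u')=\{(a,3)\},\quad\bm s(p_j)=\{(a,1)\},\quad\bm s(q_j)=\{(b,1)\}.
\end{gathered}
\]
For $\ell<j$ we have $d(p_j,p_\ell)=d(q_j,q_\ell)=4$, through $a,u,b$ and $b,u',a$ respectively.
All other distances are at most $2$.
Hence $X=g(g-1)+h(h-1)\leq\frac12n^2$.
By symmetry, it suffices to examine $a$, $u$ and $p_j$.
We have $x(a)=x(u)=0$ and $x(p_j)\leq2g-2\leq\alpha-1$, which leaves the following deviations.
\begin{itemize}
\item \textit{Player $a$ or $u$ makes fewer purchases.}
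Player $a$ must buy an edge to every $q_j$.
With only these purchases it cannot reach $b$ before time $4$, so it cannot reach $u$.
Without a purchase, $u$ cannot reach $b$.

\item \textit{Player $p_j$ makes at most one purchase, other than $(a,1)$.}
With no purchase, or with an edge to some $p_\ell$ or $q_\ell$, it cannot reach $u$.
With an edge to $b$, it gains $2(j-1)$ and loses $2$ on each of $a,q_1,\dots,q_h$.
With an edge to $u$ or $u'$, it gains at most $j$ and loses $1$ on each of $a,q_1,\dots,q_h$.
Since $j\leq h+1$, neither deviation is profitable.
\qed
\end{itemize}
\end{proof}

\begin{observation}
The three statements listed at the start of Section~\ref{sec:lower} hold.
Moreover:
\begin{itemize}
\item $\lim\limits_{n\to+\infty}PoS(n-3,n)=\frac{17}{16}$,
\item for $\alpha=\alpha(n)>2$ and $n\to+\infty$, $PoS(\alpha,n)$ tends to $1$ if and only if $\min(\alpha/n,n/\alpha)$ tends to $0$,
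\item for every large enough $n$ and every $\alpha>0$, $PoS(\alpha,n)=1$ if and only if $\alpha\leq4$.
\end{itemize}
\end{observation}
\begin{proof}
Let $\Delta^*$ be the least value of $\Delta$ over all Nash equilibria, so that $PoS(\alpha,n)=1+\Delta^*/c^*$.
For $n\geq6$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
\begin{aligned}
\tfrac14\alpha^2-O(n^{9/5})&\leq\Delta^*\leq k(k-1)\leq\tfrac14\alpha^2&&\text{if }2<\alpha\leq n-3,\\
\tfrac14n^2-O(n^{9/5})&\leq\Delta^*\leq\tfrac12n^2&&\text{if }\alpha>n-3.
\end{aligned}
\]
Theorem~\ref{thm:exact} adds that $\Delta^*=k(k-1)$ if $n\geq n_0$ and $2<\alpha\leq n/3$.
Dividing by~\eqref{eq:opt} proves the three statements and the first two items.

For the last item, let $n$ be large.
If $\alpha\leq2$, the complete graph with all labels $1$ is an optimal equilibrium~\cite{BNSTY26}.
If $2<\alpha\leq n/3$, then $\Delta^*=k(k-1)$, which vanishes exactly when $\alpha\leq4$.
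If $\alpha>n/3$, then $\Delta^*\geq n^2/36-Cn^{9/5}>0$.
\qed
\end{proof}

\section{Conclusion and perspectives}
For out-reachability with strict temporal shortest distance and large $n$, even the best Nash equilibrium wastes a constant fraction of the optimum when $\alpha$ is proportional to $n$.
No upper bound on the price of stability valid for all $\alpha$ and $n$ can be smaller than $\frac{17}{16}$.
For large $n$, the range $\alpha\leq4$ in which~\cite{BNSTY26} finds an optimal equilibrium cannot be extended.

For $\alpha>n-3$ we have not found the leading constant of the excess, which lies between $\frac14$ and $\frac12$.
A better lower bound would need more information about equilibria than Lemma~\ref{lem:dichotomy} provides.
To see this, remove $u$ and $u'$ from our second construction and add the edge $ab$ with label $2$.
The resulting network has $e=1$ and $X\leq\frac14n^2$, and it satisfies case (i) of that lemma.
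It is not an equilibrium, since the buyer of $ab$ would drop this edge.
We leave open whether some network of nearly the same cost is stable.
Another question is how far beyond $\alpha=n/3$ the exact value $k(k-1)$ remains valid.

\begin{thebibliography}{8}
\bibitem{ADKTWR08}
Anshelevich, E., Dasgupta, A., Kleinberg, J., Tardos, \'E., Wexler, T., Roughgarden, T.:
The price of stability for network design with fair cost allocation.
SIAM J. Comput. \textbf{38}(4), 1602--1623 (2008)

\bibitem{BS72}
Baker, B., Shostak, R.:
Gossips and telephones.
Discrete Math. \textbf{2}, 191--193 (1972)

\bibitem{BCFGKLS23}
Bil\`o, D., Cohen, S., Friedrich, T., Gawendowicz, H., Klodt, N., Lenzner, P., Skretas, G.:
Temporal network creation games.
arXiv:2305.07494 (2023)

\bibitem{BCFGKLS24}
Bil\`o, D., Cohen, S., Friedrich, T., Gawendowicz, H., Klodt, N., Lenzner, P., Skretas, G.:
Temporal network creation games: the impact of non-locality and terminals.
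arXiv:2411.03973 (2024)

\bibitem{BNSTY26}
Bui-Xuan, B.M., Nguyen, N.M., Setbel, M., Tixeuil, S., Yamauchi, Y.:
The price of universal temporal reachability.
arXiv:2603.15176 (2026)

\bibitem{B81}
Bumby, R.T.:
A problem with telephones.
SIAM J. Algebraic Discrete Methods \textbf{2}(1), 13--18 (1981)

\bibitem{FLMPS03}
Fabrikant, A., Luthra, A., Maneva, E., Papadimitriou, C.H., Shenker, S.:
On a network creation game.
In: PODC 2003, pp. 347--351 (2003)

\bibitem{GKMS26}
Gawendowicz, H., Klodt, N., Morgensterns, A., Skretas, G.:
Temporal network creation games: the impact of flexible labels.
arXiv:2603.06406 (2026)
\end{thebibliography}

\end{document}
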